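\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bE}{\boldsymbol{E}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\Eex}{E_{\mathrm{ex}}}
\newcommand{\Pe}{P_{\mathrm{e}}}

\begin{document}
\title{Expurgation Beyond the Expurgated Exponent: The Best Subcode of a Large
Random Code over the $q$-ary Symmetric Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the error exponent of the best $e^{nR}$ codewords among $e^{nR_0}$
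uniformly drawn ones, over the $q$-ary symmetric channel. We prove a
single-letter converse for every $q$ and every $R_0$, and we show that for large
$q$ and $R_0$ such a selection can beat the expurgated exponent. Let
$q\to\infty$ with $R/\ln q\to\alpha\in(0,1)$, $\ln q-R_0\to K\ge0$, and
Bhattacharyya distance $(\rho+o(1))\ln q$, $\rho>1$. We find the limiting gain
exactly for an infinite sequence of values of $K$, and we bound it from both
sides for the remaining values. For $q=2$ and any fixed $R_0<\ln2$, we show that
subcodes of relative distance $1/2-\xi$ have rate $O(\xi^2)$, as in the
Gilbert--Varshamov bound.
\end{abstract}

\section{Introduction}

In \cite{M17} and its correction \cite{M17c}, Merhav derived an expurgated
exponent for the generalized likelihood decoder. The corrected proof, like
Gallager's \cite{G65}, draws a random code and keeps its better half. Later work
removed the restriction to affine decoding metrics \cite[Proposition 1]{TM20}
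and showed that deleting an arbitrarily small fraction of the codewords is enough
\cite{CGF23}. This leaves a basic question about the method. How much can be
gained by deleting almost everything, that is, by keeping the best $M=e^{nR}$
words of a random code of a much higher rate $R_0$? At $R_0=R$ this is ordinary
expurgation. Once the random code fills the space, the answer is the reliability
function.

The closest earlier results are the large deviations bounds of Tamir, Merhav,
Weinberger and Guill\'en i F\`abregas \cite{TMWG19}; see also \cite{TCFG22}. They
show that unusually good codes are double-exponentially rare. That scale is too
coarse for a union bound over the $e^{n(R_0-R)M}$ subcodes, and the lower bound
of \cite{TMWG19} stops at the expurgated exponent. On the other hand, over large
alphabets algebraic geometry codes exceed both the Gilbert--Varshamov (GV) bound
\cite{TVZ82} and the expurgated exponent \cite{KTV92}. The $q$-ary symmetric
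channel is therefore a natural place to look for the passage from random codes
to optimal ones.

In this paper we describe that passage. We prove a converse that holds for all
$q$ and all $R_0$, and we give a selection rule that meets it as $q\to\infty$, at
an infinite sequence of values of $\ln q-R_0$ (Theorem \ref{exact}). For relative
distance $1-q^{-\theta}$, $0<\theta<1/3$, the two bounds determine the best rate
to first order for every $R_0$ proportional to $\ln q$ (Corollary \ref{phase}).
The main step is a lower bound on the number of close pairs in an arbitrary set
of words (Theorem \ref{pairs}). Its proof runs the stochastic likelihood decoder
on an erasure channel whose erasure pattern changes one position at a time.

\section{Setup, Background and Results}

The channel has input and output alphabet $\calX$, of size $q\ge2$. Its
transition probabilities are $W(x|x)=1-p$ and $W(y|x)=p/(q-1)$ for $y\ne x$,
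where $0<p<1-1/q$. The Bhattacharyya distance between two distinct inputs is
\begin{equation}
d=-\ln\left[2\sqrt{\frac{p(1-p)}{q-1}}+\frac{(q-2)p}{q-1}\right].
\end{equation}
We write $N(\bx,\bx')$ for the number of positions in which $\bx,\bx'\in\calX^n$
agree. Rates are in nats, $h$ is the binary entropy function, and $D_+(a\|b)$
equals the binary divergence when $a>b$ and zero otherwise. Let
$G(a)=D_+(a\|1/q)$. The GV distance $\delta(R)\in[0,1-1/q]$ is defined by
$G(1-\delta(R))=R$. The classical expurgated exponent of this channel is
\begin{equation}
\label{eex}
\Eex(R)=\min_{\{a:~G(a)\le R\}}[d(1-a)+G(a)-R].
\end{equation}
It equals $d\,\delta(R)$ whenever $G'(1-\delta(R))\le d$.

The {\em mother code} is a list of $M_0=\lceil e^{nR_0}\rceil$ independent words,
each uniform on $\calX^n$. A {\em subcode} of rate $R\in(0,R_0)$ is any sublist
of $M=\lceil e^{nR}\rceil$ words. It may depend on the entire mother code and on
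the channel. Let $P_n^*$ be the smallest average error probability over all such
subcodes and all decoders. An event holds {\em with high probability} (w.h.p.) if
its probability tends to one as $n\to\infty$. We write $E^*(R,R_0)\le E$ if, for
every $\epsilon>0$, $P_n^*\ge e^{-n(E+\epsilon)}$ w.h.p. The reverse inequality
is defined in the same way.

Our first result is the converse.

\begin{theorem}
\label{converse}
Let $1/q<\alpha<1$, $\beta=(q\alpha-1)/(q-1)$ and $\eta=R_0-R>0$. Assume that one
of the following holds:
\begin{enumerate}
\item[(a)] $\displaystyle R>\frac{\beta\eta}{1-\beta}+
D_+\Big(\alpha\,\Big\|\,\frac{e^{\eta/(1-\beta)}}{q}\Big)$;
\item[(b)] $q=2$, $R_0<\ln2$ and
$\alpha<\frac12+4\delta(\eta)^2\left[\frac12-\delta(R)\right]$.
\end{enumerate}
Then w.h.p.\ every subcode of rate $R$ contains two words with
$N(\bx,\bx')\ge\alpha n$, and $E^*(R,R_0)\le d(1-\alpha)$.
\end{theorem}

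As $\eta\to0$, both conditions reduce to the GV bound. Condition (b) shows that
inside a binary random code of any rate $R_0<\ln 2$, a subcode of relative
distance $1/2-\xi$ has rate at most $\xi^2/[4\delta(R_0)^4]$. Here we have used
$\delta(\eta)\ge\delta(R_0)$ and $R\le4[1/2-\delta(R)]^2$. For unrestricted
codes, the linear programming bound \cite{MRRW77} is of order $\xi^2\ln(1/\xi)$.

The second result is the selection rule.

\begin{theorem}
\label{direct}
Let $r$ be the square of a prime, let $L$ be a positive integer with $rL\le q$,
and let $\tau=1/(\sqrt r-1)<a<1$. Assume that
\begin{equation}
\label{dircond}
R<(a-\tau)\ln r+D_+(a\|1/L),\qquad R_0-R>\ln\frac qL-(a-\tau)\ln r.
\end{equation}
Then w.h.p.\ there is a subcode of rate $R$ in which any two words agree in at
most $an$ positions, and whose maximal error probability, under maximum
likelihood (ML) decoding or ordinary likelihood decoding, has exponent at least
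\begin{equation}
\label{direxp}
\min_{0\le b\le a}[d(1-b)-h(b)+b\ln(rL)]-R-\tau\ln r.
\end{equation}
\end{theorem}

To state the main result, fix $\alpha\in(0,1)$ and define, for real $L\ge1$,
\begin{equation}
K(L)=\ln L-D_+(\alpha\|1/L),\qquad
\gamma(L)=h(\alpha)-\alpha\ln L+D_+(\alpha\|1/L).
\end{equation}
For $L\ge1/\alpha$ these are $K(L)=h(\alpha)+(1-\alpha)\ln(L-1)$ and
$\gamma(L)=(1-\alpha)\ln\frac{L}{L-1}$. As $L$ grows, $K(L)$ increases from $0$
to $\infty$, and $\gamma(L)$ decreases from $h(\alpha)$ to $0$. In all limits
below, $n\to\infty$ is taken before $q\to\infty$.

\begin{theorem}
\label{exact}
Fix $\rho>1$, $\alpha\in(0,1)$ and $L\ge1$. Let $q\to\infty$ with
$d/\ln q\to\rho$, $R/\ln q\to\alpha$ and $\ln q-R_0\to K(L)$. Then
\begin{equation}
\label{sandwich}
(\rho-1)\gamma(\lceil L\rceil)-o(1)\le E^*(R,R_0)-\Eex(R)\le
(\rho-1)\gamma(L)+o(1).
\end{equation}
In particular, for every integer $L$,
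\begin{equation}
E^*(R,R_0)=\Eex(R)+(\rho-1)\gamma(L)+o(1).
\end{equation}
\end{theorem}

Thus the gain is positive for every finite $K$. As $K\to\infty$, both sides of
(\ref{sandwich}) are asymptotic to
$(\rho-1)(1-\alpha)e^{-[K-h(\alpha)]/(1-\alpha)}$. The case $L=1$ allows
$R_0>\ln q$, and so it gives the reliability function itself,
$\Eex(R)+(\rho-1)h(\alpha)+o(1)$. We do not determine the exact gain for
non-integer $L$, or for fixed $q$.

There are two consequences. The first exhibits a threshold in $R_0$, below which
selection gains nothing to first order.

\begin{corollary}
\label{phase}
Fix $0<\theta<1/3$ and $0<\kappa\le1$, and let $\alpha=q^{-\theta}$ and
$R_0=\kappa\ln q$. As $q\to\infty$, the supremum of the rates at which the mother
code w.h.p.\ has a subcode of minimum distance at least $(1-\alpha)n$ is
\[
[\max\{1-\theta,\kappa\}+o(1)]\,\alpha\ln q.
\]
\end{corollary}

The first term in the maximum gives the GV rate. The second gives $\alpha R_0$,
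which is the Singleton bound for an alphabet of $e^{R_0}$ letters. The other
consequence concerns the upper tail studied in \cite{TMWG19}, at exponents above
$\Eex(R)$.

\begin{corollary}
\label{tail}
In the setting of Theorem \ref{exact}, let $L$ be an integer, $\epsilon>0$ and
$E=\Eex(R)+(\rho-1)\gamma(L)$. For all large $q$, and then all large $n$, the ML
error probability $\Pe$ of a code of $M$ independent uniform words satisfies
\begin{align}
\Pr\{\Pe\le e^{-n(E+\epsilon)}\}&\le\exp\{-nM[\ln q-R-K(L)-\epsilon]\},\\
\Pr\{\Pe\le e^{-n(E-\epsilon)}\}&\ge\exp\{-nM[\ln q-R-K(L)+\epsilon]\}.
\end{align}
\end{corollary}

Except for Theorem \ref{converse}(b), the converses rest on the following
deterministic statement. For $\calS\subseteq\calX^n$, let
$p_\calS(a)=\Pr\{N(\bX,\bX')\ge an\}$, where $\bX$ and $\bX'$ are independent
and uniform on $\calS$.

\begin{theorem}
\label{pairs}
Fix $0<\beta<\alpha<1$, a real $L\in(1,q]$ and $\epsilon>0$, and put
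\begin{equation}
b_1=\beta\ln\frac qL+D_+(\alpha\|1/L),\qquad
b_2=\beta\ln q-h(\beta)+\alpha h(\beta/\alpha).
\end{equation}
For all large $n$, every $\calS\subseteq\calX^n$ with
$|\calS|\ge(q^\beta L^{1-\beta})^n$ satisfies
\begin{equation}
\label{pairbound}
e^{nb_1}p_\calS(\alpha)+e^{nb_2}p_\calS(\beta)\ge e^{-n\epsilon}.
\end{equation}
If $\alpha<\beta+(1-\beta)/q$, the second term may be omitted.
\end{theorem}

In the last case, the Plotkin bound says that $\calS$ contains a close pair, and
Theorem \ref{pairs} says how many such pairs it must contain.

\section{Proof of Theorem \ref{pairs}}

We observe about $\beta n$ symbols of a random word of $\calS$, and we draw a
second word from the posterior distribution. This is the pair used in the
classical proof of the Plotkin bound, but it may be too close, and hence too
rare. We therefore let the observation drift before drawing the second word. The
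drift adds entropy and changes the agreement slowly, so that we can stop when the
agreement reaches $\alpha n$.

All $o(\cdot)$ and $O(\cdot)$ terms in this section are uniform in $\calS$. We
may assume that $|\calS|=\lceil(q^\beta L^{1-\beta})^n\rceil$. Indeed, a
uniformly chosen subset $\calS'\subseteq\calS$ of this size satisfies
$\bE p_{\calS'}(a)\le p_\calS(a)+1/|\calS'|$, and both $b_1$ and $b_2$ are
strictly smaller than $\beta\ln q+(1-\beta)\ln L$.

\paragraph{Observations.}
An {\em observation} $z$ is an ordered list of $k$ {\em slots}. Each slot holds a
position and a symbol, the $k$ positions are distinct, and the set $\calS_z$ of
words of $\calS$ that have these symbols in these positions is nonempty. Let
$\bX$ be uniform on $\calS$, and let $Z_0$ be obtained by reading $\bX$ at $k$
distinct random positions. The distribution of $Z_0$ is
$\pi(z)\propto|\calS_z|$, and given $Z_0$, the word $\bX$ is uniform on
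$\calS_{Z_0}$.

We choose $k$ by the wringing, or pinning, argument \cite{A82,Mo08}. Let $H_k$ be
the average of $H(X_i|X_B)$ over all $|B|=k$ and $i\notin B$. Then $H_k-H_{k+1}$
is the average of $I(X_i;X_j|X_B)$ over $|B|=k$ and distinct $i,j\notin B$. These
differences sum to at most $\ln q$. Hence we can fix $k$ with
$\beta n\le k\le\beta n+O(\sqrt n)$ and $H_k-H_{k+1}\le(\ln q)/\sqrt n$.

For $\bX'$ uniform on $\calS_z$, let $\nu(\bx,z)=\bE N(\bx,\bX')$. By Pinsker's
inequality, for every $\bx$,
\begin{equation}
\operatorname{Var}N(\bx,\bX')\le V(z):=n+\sum_{i\ne j}\sqrt{I(X_i';X_j')/2}.
\end{equation}
By Jensen's inequality, $\bE V(Z_0)=O(n^{7/4})$. Call $z$ {\em good} if
$V(z)\le n^{1.8}$ and $|\calS_z|\ge|\calS|q^{-k}/n$. The second requirement fails
with probability at most $1/n$, so $Z_0$ is good with probability
$1-O(n^{-0.05})$. Put $\zeta=n^{0.95}$. For good $z$, every $\bx$ and large $n$,
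\begin{equation}
\label{goodz}
|\calS_z|\ge L^{n-k}e^{-o(n)},\qquad
\Pr\{|N(\bx,\bX')-\nu(\bx,z)|\le\zeta\}\ge\tfrac12,
\end{equation}
where the second bound is Chebyshev's inequality.

\paragraph{The drift.}
We define a Markov chain $Z_0,Z_1,\ldots$, which is a version of the high
dimensional walk of \cite{KM17}. From the state $z$, choose a slot uniformly, and
choose a position $i$ uniformly among the $n-k$ positions not in $z$. Draw a
symbol according to the distribution of $X_i'$, with $\bX'$ uniform on
$\calS_z$. Overwrite the slot with this position and symbol to obtain $z'$. Given
$Z_0$, the chain is independent of $\bX$.

The drawn symbol has probability $|\calS_z\cap\calS_{z'}|/|\calS_z|$. We denote
this quantity, at step $t$, by $p_t$. The probability flow from $z$ to $z'$ is
proportional to $|\calS_z\cap\calS_{z'}|$, and so the chain is stationary and
reversible.

Call a transition {\em tame} if $z$ and $z'$ are good and
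$|\calS_z\cap\calS_{z'}|\ge n^{-0.1}\max\{|\calS_z|,|\calS_{z'}|\}$. Conditioning
on an event of probability at least $n^{-0.1}$ moves the mean of a random
variable of variance at most $n^{1.8}$ by at most $\zeta$. Comparing both means
with the mean over $\calS_z\cap\calS_{z'}$, we see that a tame transition
satisfies
\begin{equation}
\label{slow}
|\nu(\bx,z)-\nu(\bx,z')|\le2\zeta\qquad\mbox{for all }\bx.
\end{equation}
Since $\Pr\{p_t<n^{-0.1}\}\le qn^{-0.1}$, reversibility shows that a transition
is tame with probability $1-O(n^{-0.05})$. Let $A$ be the transition matrix with
all other transitions set to zero. It is self-adjoint with respect to $\pi$. For
the even number $t_0=2\lceil n\ln n\rceil$, Jensen's inequality applied to the
spectral decomposition of $A$ gives
\begin{equation}
\label{tame}
\Pr\{\mbox{the first $t_0$ transitions are tame}\}=\langle1,A^{t_0}1\rangle_\pi
\ge\langle1,A1\rangle_\pi^{t_0}=e^{-o(n)}.
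\end{equation}

\paragraph{The entropy added by the drift.}
Let $T_t$ be the set of positions held by the slots that have not been chosen up
to time $t$. Let $J_t$ be the set of steps $u\le t$ whose slot is not chosen
again up to time $t$. Then $|J_t|=k-|T_t|$, and $J_t$ is determined by the
sequence of slots.

Condition on this entire sequence and on the chain before step $u$. If
$Z_{u-1}=z$ is good, subadditivity of entropy and (\ref{goodz}) give
\begin{equation}
\bE\ln\frac1{p_u}=\frac1{n-k}\sum_{i\notin z}H(X_i')\ge
\frac{\ln|\calS_z|}{n-k}\ge\ln L-o(1).
\end{equation}
Also, $\bE\ln^2p_u\le q$. As $e^{-x}\le1-x+x^2/2$ for $x\ge0$, it follows that
for fixed $\lambda>0$,
\[
\bE p_u^\lambda\le\exp\{-\lambda\ln L+\lambda^2q/2+o(1)\}.
\]
We multiply these conditional bounds over $u\in J_t$ and use Markov's inequality
with $\lambda=\epsilon/q$. The probability that $Z_0,\ldots,Z_{t-1}$ are good
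while
\begin{equation}
\label{surprise}
\prod_{u\in J_t}p_u\le L^{-|J_t|}e^{n\epsilon}
\end{equation}
fails is then at most $e^{-n\epsilon^2/(2q)+o(n)}$. In addition,
$\Pr\{|T_{t_0}|>\epsilon n\}\le2^k(1-\epsilon)^{t_0}$, where we assume
$\epsilon<1$.

Let $\calG$ be the event that the first $t_0$ transitions are tame, that
(\ref{surprise}) holds for all $t\le t_0$, and that $|T_{t_0}|\le\epsilon n$. By
(\ref{tame}) and the last two bounds,
\begin{equation}
\label{probG}
\Pr\{\calG\}\ge e^{-o(n)}.
\end{equation}

Given the chain and $\bX$, let $\bX_t'$ be uniform on $\calS_{Z_t}$. We claim
that for all $t\le t_0$, all $s$ and all $\bx,\bx'\in\calS$,
\begin{equation}
\label{point}
\Pr\{\calG,~|T_t|=s,~\bX_t'=\bx'\,|\,\bX=\bx\}\le
\frac{\binom{N(\bx,\bx')}{s}}{\binom ns}\,L^{-(n-s)}e^{n\epsilon+o(n)}.
\end{equation}
To prove this, let $\omega$ comprise all choices of slots and positions,
including the initial positions. These choices can be made in advance,
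independently of $\bX$ and of all symbols. The set $T_t$ is a function of
$\omega$, and it is uniformly distributed given its size. The event in
(\ref{point}) requires $\bx$ and $\bx'$ to agree on $T_t$. This accounts for the
ratio of binomial coefficients.

Now fix $\omega$. The event $\bX_t'=\bx'$ prescribes the symbol drawn at each
step of $J_t$. By (\ref{surprise}), each history of symbols up to time $t$ that
is compatible with $\calG$ has probability at most
\[
L^{-(k-s)}e^{n\epsilon}\prod_{u\le t,~u\notin J_t}p_u.
\]
Summing the last product over the unprescribed symbols, from the last one to the
first, gives at most one. By (\ref{goodz}), the final draw of $\bx'$ from
$\calS_{Z_t}$ has probability at most $L^{-(n-k)}e^{o(n)}$. This proves
(\ref{point}).

\paragraph{Stopping the drift.}
Let $\nu_t=\nu(\bX,Z_t)$. By (\ref{slow}), at least one of the following holds on
$\calG$:
\begin{enumerate}
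\item[(i)] $\nu_0<\alpha n+\zeta$;
\item[(ii)] $\alpha n+\zeta\le\nu_t\le\alpha n+3\zeta$ for some $t\le t_0$;
\item[(iii)] $\nu_{t_0}\ge\alpha n+\zeta$.
\end{enumerate}
By (\ref{probG}), one of these cases occurs together with $\calG$ with
probability at least $e^{-o(n)}$. There are only polynomially many pairs $(t,s)$.
Using (\ref{goodz}), we can therefore fix $t$, $s$ and an interval $\mathcal I$
such that
\begin{equation}
\label{event}
\Pr\{\calG,~|T_t|=s,~N(\bX,\bX_t')\in\mathcal I\}\ge e^{-o(n)}.
\end{equation}
In case (i), $t=0$, $s=k$ and $\mathcal I=[\beta n,\alpha n+2\zeta]$. In case
(ii), $\mathcal I=[\alpha n,\alpha n+4\zeta]$. In case (iii), $s\le\epsilon n$
and $\mathcal I=[\alpha n,n]$. Let $an$ be the left endpoint of $\mathcal I$. At
most $|\calS|^2p_\calS(a)$ pairs contribute to (\ref{event}), and so
(\ref{point}) yields
\begin{equation}
\label{master}
p_\calS(a)\left(\frac qL\right)^{\beta n}\max_{N\in\mathcal I}\phi(N)\ge
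e^{-n\epsilon-o(n)},\qquad\mbox{where }\phi(N)=L^s\binom Ns\Big/\binom ns.
\end{equation}

In case (i),
$\phi(N)\le\exp\{n[\beta\ln L+\alpha h(\beta/\alpha)-h(\beta)]+o(n)\}$, which
gives the second term of (\ref{pairbound}). In case (ii), let $Y$ be binomial
with parameters $n$ and $1/L$. Then
\begin{equation}
\binom Ns\Pr\{Y\ge N\}\le\bE\binom Ys=\binom nsL^{-s},
\end{equation}
so that $\phi(N)\le1/\Pr\{Y\ge N\}\le e^{nD_+(\alpha\|1/L)+o(n)}$. In case (iii),
$\phi(N)\le q^{\epsilon n}$. Each of these two cases gives the first term of
(\ref{pairbound}). Since $\epsilon$ is arbitrary, (\ref{pairbound}) follows.

Finally, suppose that $\alpha<\beta+(1-\beta)/q$. Two independent, identically
distributed symbols agree with probability at least $1/q$. Given the chain, the
mean of $\nu_0$ is therefore at least $k+(n-k)/q$. As $\nu_0\le n$, case (i)
fails with conditional probability bounded away from zero. We may then choose
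case (ii) or (iii) above, and the second term is not needed. \hfill$\Box$

\section{Proof of Theorem \ref{converse}}

We pass from large sets to random codes by a weighted form of the algorithm of
Kleitman and Winston \cite{KW82}, which has been used to count codes in
\cite{BTW16,DMZ23}. Put $M'=M-\lfloor M/n\rfloor$. Given a weight function $w$ on
pairs of words, call a list of $M'$ words {\em sparse} if
\[
\sum_{m'\ne m}w(\bx_m,\bx_{m'})\le M'/n^2\qquad\mbox{for every }m.
\]

\begin{lemma}
\label{transfer}
Fix $\eta'>0$ and $b<R$. Suppose that $0\le w\le\Lambda\le e^{nb}$, that
$w(\bx,\bx)=\Lambda$ for all $\bx$, and that
$\sum_{\bx,\bx'\in\calS}w(\bx,\bx')\ge|\calS|^2$ whenever
$|\calS|\ge q^ne^{-n\eta'}$. Then $M'$ independent uniform words form a sparse
list with probability at most $e^{-nM(\eta'-o(1))}$. If $\eta'>R_0-R$, then
w.h.p.\ the mother code has no sparse sublist.
\end{lemma}

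\noindent{\em Proof.}
Take a sparse list, and start with $\calU=\calX^n$ and an empty index set $F$.
The {\em load} of a word $\bx$ is $\sum_{f\in F}w(\bx_f,\bx)$. As long as
$|\calU|\ge q^ne^{-n\eta'}$, let $\bv$ be the lexicographically first word of
$\calU$ with $\sum_{\bx\in\calU}w(\bv,\bx)\ge|\calU|$. If $\bv$ is not on the
list, delete it from $\calU$. Otherwise, add one of its indices to $F$, and
delete from $\calU$ all words whose load is at least $\Lambda$. These include
$\bv$.

Up to and including its deletion, a word receives a load of at most $2\Lambda$.
Each addition to $F$ distributes a load of at least $|\calU|$ over $\calU$. Hence
there are at most $4\Lambda$ additions while $2^j\le|\calU|<2^{j+1}$, and in the
end
\[
|F|\le4\Lambda(n\log_2q+1)=o(M).
\]
Let $F'$ be the set of indices outside $F$ whose words are not in the final
$\calU$. All these words were deleted because of their load. Sparseness gives
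$|F'|\Lambda\le|F|M'/n^2$, so $|F'|=o(M)$.

The final $\calU$ is a function of $\{\bx_f\}_{f\in F}$, because running the
algorithm on these words alone reproduces every step. For fixed $F$ and $F'$, the
probability that all other words fall in this set is at most
$e^{-n\eta'(M'-|F|-|F'|)}$. There are at most $3^M$ choices of $(F,F')$, which
proves the first assertion. The second follows from
$\binom{M_0}{M'}\le(eM_0/M')^{M'}=e^{nM(R_0-R+o(1))}$. \hfill$\Box$

\medskip
We next show that it suffices to find $\eta'>\eta$ and $b<R$ such that, for large
$n$,
\begin{equation}
\label{need}
p_\calS(\alpha)\ge e^{-nb}\qquad\mbox{whenever }|\calS|\ge q^ne^{-n\eta'}.
\end{equation}
Indeed, Lemma \ref{transfer} with $w=e^{nb}1\{N\ge\alpha n\}$ then shows that
w.h.p.\ any $M'$ words of the mother code include a pair with $N\ge\alpha n$. In
a subcode with average error probability $\Pe$, each of the $M'$ best messages
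has error probability at most $n\Pe$. For a close pair $\bx,\bx'$ among them, and
for any decoder,
\begin{equation}
\label{two}
2n\Pe\ge\sum_{\by}\min\{W(\by|\bx),W(\by|\bx')\}\ge
e^{-d[n-N(\bx,\bx')]-O(\sqrt n)}.
\end{equation}
The last step is Jensen's inequality: under the distribution proportional to
$\sqrt{W(\by|\bx)W(\by|\bx')}$, the log-likelihood ratio has mean zero and
variance $O(n)$. Thus $E^*(R,R_0)\le d(1-\alpha)$.

Assume (a). If $\eta\ge(1-\beta)\ln q$, then $R>\beta\ln q$, and the Plotkin
bound already provides a close pair among any $M'$ words. Otherwise, take $\eta'$
and $\beta'$ slightly larger than $\eta$ and $\beta$, and let
$L=qe^{-\eta'/(1-\beta')}>1$. Then $\beta'<\alpha<\beta'+(1-\beta')/q$, and
$b_1<R$ by continuity. Theorem \ref{pairs}, without the second term, gives
(\ref{need}).

Assume (b), and let $\calX=\{-1,1\}$. Choose $\eta'>\eta$, $\lambda\in(0,1)$ and
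$b$ such that, with $c=2\delta(\eta')$,
\begin{equation}
\lambda c^2>2\alpha-1,\qquad G\Big(\frac{1+\lambda}2\Big)<b<R.
\end{equation}
Let $\bX$ be uniform on a set $\calS$ as in (\ref{need}). We couple it with a
uniform word $\bU$ by Marton's sequential construction \cite{Ma86}: given the
past, $X_i$ is maximally coupled with a fair bit $U_i$. If the conditional
distribution of $X_i$ has entropy $H$, the conditional mean of $X_iU_i$ is
$2h^{-1}(H)$. Since $h^{-1}$ is convex and increasing, and
$H(\bX)\ge n(\ln2-\eta')$, we get $\sum_i\bE X_iU_i\ge cn$.

Let $\bU'$ be the output of a binary symmetric channel with input $\bU$ and
crossover probability $(1-\lambda)/2$. Draw $\bX$ given $\bU$, and $\bX'$ given
$\bU'$, independently, from the conditional distribution of the coupling. Let
$\hat f_i(B)$ be the Fourier coefficients of $f_i(\bU)=\bE\{X_i|\bU\}$. Then
\begin{equation}
\sum_i\bE X_iX_i'=\sum_i\sum_B\lambda^{|B|}\hat f_i(B)^2\ge
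\lambda\sum_i(\bE X_iU_i)^2\ge\lambda c^2n.
\end{equation}
Hence $N(\bX,\bX')\ge\alpha n$ with probability bounded away from zero. By the
law of large numbers, the likelihood ratio of $(\bU,\bU')$ with respect to an
independent pair is w.h.p.\ at most $e^{nb}/n$. When $\bU$ and $\bU'$ are
independent, $\bX$ and $\bX'$ are independent and uniform on $\calS$. A change of
measure now gives (\ref{need}). \hfill$\Box$

\section{Proof of Theorem \ref{direct}}

We use the theorem of Tsfasman, Vl\u adu\c t and Zink \cite{TVZ82}: there are
codes $\calA\subseteq\mathbb F_r^n$ with $|\calA|\ge r^{(a-\tau)n-o(n)}$, in
which distinct words agree in at most $an$ positions. All large lengths $n$ are
available, because the modular curves $X_0(\ell)$, $\ell$ prime, have genus
$(1+o(1))\ell/12$ and at least $(\sqrt r-1)\ell/12$ points over $\mathbb F_r$.

Identify $\mathbb F_r\times\{1,\ldots,L\}$ with a subset of $\calX$, and let
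$\calS=\calA\times\{1,\ldots,L\}^n$. By the second condition in (\ref{dircond}),
w.h.p.\ at least $2M$ words of the mother code fall in $\calS$. We keep the first
$2M$ of them, which are independent and uniform on $\calS$.

Two such words can agree in more than $an$ positions only if their components in
$\calA$ coincide. By the Chernoff bound,
\begin{equation}
\label{far}
\Pr\{N>an\}\le|\calA|^{-1}e^{-nD_+(a\|1/L)}=o(1/M).
\end{equation}
A word of $\calA$ is determined by any $\lfloor an\rfloor+1$ of its symbols.
Hence, for $j\le an$,
\begin{equation}
\Pr\{N\ge j\}\le\binom njL^{-j}\,\frac{r^{an+1-j}}{|\calA|}\le
\binom nj(rL)^{-j}r^{\tau n+o(n)}.
\end{equation}
It follows that the expectation of
\begin{equation}
\label{bhatt}
\sum_{m'\ne m}e^{-d[n-N(\bx_m,\bx_{m'})]}\,1\{N(\bx_m,\bx_{m'})\le an\}
\end{equation}
has exponent at least (\ref{direxp}).

Delete every word for which (\ref{bhatt}) exceeds $n$ times its expectation, and
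every word that agrees with another in more than $an$ positions. By (\ref{far})
and Markov's inequality, the expected number of deletions is $o(M)$. So w.h.p.\
at least $M$ words remain. For both decoders, the error probability of a
remaining word is at most its Bhattacharyya sum, which is at most (\ref{bhatt}).
For the likelihood decoder, this follows from $xy/(x+y)\le\sqrt{xy}$.
\hfill$\Box$

\section{Proof of Theorem \ref{exact} and the Corollaries}

In this section $o(1)$ refers to $q\to\infty$. Let $a_q=1-\delta(R)$. Then
$a_q\to\alpha$, and $G'(a_q)=\ln q+O(1)<d$ for large $q$. Consequently,
\begin{equation}
\label{aq}
a_q\ln q=R+h(\alpha)+o(1),\qquad\Eex(R)=d(1-a_q).
\end{equation}
Fix $u>0$, which will tend to zero at the end.

\paragraph{The lower bound.}
Put $\bar L=\lceil L\rceil$, and let $r$ be the largest square of a prime with
$r\bar L\le q$. By the prime number theorem, $\ln(r\bar L)=\ln q+o(1)$. Also,
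$\tau\ln r\to0$. Define $a$ by
\[
(a-\tau)\ln r=R+u-D_+(\alpha\|1/\bar L).
\]
Then $a\to\alpha$. Both conditions in (\ref{dircond}) hold for large $q$, the
second because $K(L)\le K(\bar L)$. By (\ref{aq}),
\[
(a_q-a)\ln q=\gamma(\bar L)-u+o(1).
\]
Since $d-\ln q\to\infty$, the minimum in (\ref{direxp}) is attained at $b=a$.
Therefore
\begin{align}
E^*(R,R_0)&\ge d(1-a)-h(\alpha)+a\ln q-R+o(1)\nonumber\\
&=\Eex(R)+(\rho-1)[\gamma(\bar L)-u]+o(1).
\end{align}

\paragraph{The upper bound.}
A single close pair is not enough here. We also need the number of nearest
neighbors, which is supplied by the second term of (\ref{pairbound}). Write
$\gamma=\gamma(L)$, and define $\beta$, $\eta'$ and $L'$ by
\begin{equation}
\beta=a_q-\frac{\gamma+u}{\ln q},\qquad\eta'=R_0-R+\frac1q,\qquad
q^\beta(L')^{1-\beta}=qe^{-\eta'}.
\end{equation}
By (\ref{aq}) and the identity $K(L)+\gamma-h(\alpha)=(1-\alpha)\ln L$, we have
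$L'\to L_u:=Le^{u/(1-\alpha)}>1$.

We apply Theorem \ref{pairs} with parameters $\beta$, $L'$ and $\alpha'$, where
$\alpha'>\alpha$ does not depend on $q$. Its two exponents are
\begin{align}
b_1&=R-u+\gamma(L_u)-\gamma+D_+(\alpha'\|1/L_u)-D_+(\alpha\|1/L_u)+o(1),\\
b_2&=R-\gamma-u+\alpha'h(\alpha/\alpha')+o(1).
\end{align}
Recall that $\gamma(L_u)\le\gamma$. We can thus choose $\alpha'$ so close to
$\alpha$ that $\alpha'<(1+\alpha)^2/4$ and, for large $q$,
\[
b_1\le R-u/2,\qquad b_2\le R-\gamma-u/2.
\]
Then Lemma \ref{transfer} applies to
\begin{equation}
w=e^{nu/4}\left[e^{nb_1}1\{N\ge\alpha'n\}+e^{nb_2}1\{N\ge\beta n\}\right],
\end{equation}
and w.h.p.\ the mother code has no sparse sublist.

Consider any code of $M$ words whose $M'$ best words under ML decoding do not
form a sparse list. If two of these words agree in at least $\alpha'n$ positions,
then (\ref{two}) bounds the error exponent by $d(1-\alpha')$, which is less than
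$\Eex(R)$ for large $q$. Otherwise, one of them, say $\bx$, has at least
$e^{n\gamma}$ neighbors $\bx'$ among these words with
$N(\bx,\bx')\ge\beta n$.

For such a neighbor, at Hamming distance $\Delta\le(1-\beta)n$, let $\calY(\bx')$
be the set of outputs that equal $\bx'$ in exactly $j=\lfloor\Delta/2\rfloor+1$
of the $\Delta$ differing positions, and equal $\bx$ elsewhere. Each of these
outputs causes an ML error when $\bx$ is sent. With
$d_0=-\ln[2\sqrt{p/(q-1)}]$,
\begin{equation}
\label{one}
W(\calY(\bx')|\bx)=\binom\Delta j\left(\frac p{q-1}\right)^j(1-p)^{n-j}\ge
(1-p)^ne^{-nd_0(1-\beta)-o(n)}.
\end{equation}
Since $\rho>1$, we have $pq\to0$, and hence $d_0=d+o(1)$.

These sets have bounded overlap, by Johnson's argument. Every
$\by\in\calY(\bx')$ agrees with $\bx'$ in at least $n(1+\beta)/2$ positions.
Suppose that $\by$ lies in $\ell$ of the sets, and let $c_i$ count the
corresponding neighbors that agree with $\by$ in position $i$. Then
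\begin{equation}
\frac{\ell^2(1+\beta)^2}4\le\Big(\frac1n\sum_ic_i\Big)^2\le
\frac1n\sum_ic_i^2\le\ell+\ell^2\alpha'.
\end{equation}
For large $q$ we have $(1+\beta)^2/4>\alpha'$, so $\ell$ is bounded independently
of $n$. We sum (\ref{one}) over the neighbors, and recall that the error
probability of $\bx$ is at most $n\Pe$. The error exponent of the code is then at
most
\begin{equation}
\label{final}
d_0(1-\beta)-\ln(1-p)-\gamma=\Eex(R)+(\rho-1)\gamma+\rho u+o(1).
\end{equation}
As ML decoding is optimal, letting $u\to0$ completes the proof of Theorem
\ref{exact}. \hfill$\Box$

\paragraph{Proof of Corollary \ref{phase}.}
Let $R=[\max\{1-\theta,\kappa\}+\epsilon]\alpha\ln q$. In Theorem
\ref{converse}(a) we have $\beta\sim\alpha$ and $\eta/(1-\beta)\sim\kappa\ln q$.
Since $D_+(a\|b)\le a[\ln(a/b)]_+$, the right-hand side of (a) is at most
\[
\left(\kappa+[1-\theta-\kappa]_++o(1)\right)\alpha\ln q<R.
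\]
The inequality persists when $\alpha$ is slightly increased, which proves the
converse.

Ordinary expurgation attains every rate below
$G(\alpha)\sim(1-\theta)\alpha\ln q$. If $\kappa>1-\theta$, take
$L=\lfloor q^{1-\kappa}\rfloor+1$, and let $r$ be the largest square of a prime
with $rL\le q$. Then $\ln r\sim\kappa\ln q$ and $R_0>\ln(q/L)$. Moreover,
$\tau=o(\alpha)$, because $\kappa/2>1/3>\theta$. Theorem \ref{direct} with
$a=\alpha$ attains every rate below $(\alpha-\tau)\ln r\sim\kappa\alpha\ln q$.
\hfill$\Box$

\paragraph{Proof of Corollary \ref{tail}.}
Take $u<\epsilon/(2\rho)$. By the argument leading to (\ref{final}), a code with
$\Pe\le e^{-n(E+\epsilon)}$ contains a sparse sublist. There are at most $2^M$
sublists, and so the first bound follows from Lemma \ref{transfer}. By Theorem
\ref{exact}, w.h.p.\ at least one of the $\binom{M_0}M$ subcodes has
$\Pe\le e^{-n(E-\epsilon)}$. The union bound gives
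\[
\binom{M_0}M\Pr\{\Pe\le e^{-n(E-\epsilon)}\}\ge\frac12,
\]
which implies the second bound. \hfill$\Box$

\end{document}
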